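# Exponential or Polynomial: Search Rates for Noisy Subanalytic Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive search, a system locates a user's target from noisy answers to queries such as pairwise comparisons. Chumbalov, Klein, Maystre and Grossglauser showed that one scale-free oracle, γ-CKL, lets the error decay exponentially. We ask which oracles do. We consider all models with finitely many possible answers and finitely many bounded real parameters, in which the answer probabilities and the target are globally subanalytic and continuous in the parameters. If single queries separate the true parameter by a fixed margin from every parameter with another target, the error can be made to decay exponentially, even under small adversarial perturbations. Otherwise, error $O_P(m^{-\alpha/2})$ is attainable after $m$ queries, for a rational $\alpha$ given by a two-point testing problem. In identifiable models this polynomial rate can be improved only on a null set. We also give one algorithm, knowing only the dimension, that converges exponentially for every semialgebraic noisy preference on a cube, transitive or not, that is continuous off the diagonal and has a winner with a fixed margin. Our constants depend on the instance, and we bound queries, not running time.

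## 1 Introduction

People can often recognize a face, a texture or a design that they cannot describe. Interactive comparison-based search makes use of this. The system shows two items, the user picks the one that is closer to her target, and the system chooses the next pair.

The speed of such a search depends on the *oracle model*, which specifies the probability of each answer. Under the probit model [8], answers carry less and less information as the remaining candidates get closer together. Chumbalov et al. [7] studied instead the γ-CKL model, a generalization of the crowd kernel model [22], in which $a$ is preferred to $b$ with probability

$$\frac{\|b-t\|_2^\gamma}{\|a-t\|_2^\gamma+\|b-t\|_2^\gamma}.$$

They proved that zooming through nested cubes, with backtracking, approaches the target $t$ exponentially fast.

Their proof rescales one test at every level, so it needs a known geometry with an exact dilation symmetry. They close by pointing to the wider family of scale-free oracles, and to procedurally generated content. There the symmetry is usually absent. A generator can distort perceived distances in unknown and degenerate ways, and a user's choices need not come from a distance at all.

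In this paper we show that the symmetry is unnecessary. What matters is that each wrong target can be told from the right one by *some* query, with a margin that does not shrink. We call this property *sharpness*. For subanalytic models that are continuous in their parameters, sharpness implies exponential convergence. Without it we attain an explicit polynomial rate, which for identifiable models is optimal almost everywhere. So in these identifiable models, outside a null set of parameters, an intermediate rate such as $e^{-\sqrt m}$ is never optimal.

Sharpness concerns two hypotheses at a time, whereas a search must rule out a continuum of them. It must also notice its own mistakes, including old ones, at constant cost per stage. Our main tool is a decomposition of the parameter space into countably many pieces on which both tasks need boundedly many queries at every scale. The decomposition also yields search algorithms that are given no model.

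**Related work.** The closest result is the convergence theorem of [7], whose constants are uniform over targets in its one model. Logarithmic query bounds are also known for a ratio oracle on the line [19], under a doubling condition [17], and under geometric conditions on generalized binary search [21]. In black-box optimization, nearly exponential convergence is known for noiseless evaluations at near-optimality dimension zero [3]. Linear convergence of comparison-based methods has been studied on scaling-invariant functions [1]. For noisy comparisons on general smooth objectives, the recent bounds of [13] are polynomial.

We use several established ideas. Backtracking against noise goes back to Feige et al. [14]. Small certificates govern query learning through the teaching dimension [16]. Balcan, Hanneke and Vaughan [2] obtain target-dependent rates in active learning by splitting a class into countably many pieces and aggregating. Classifying instance-dependent rates is the theme of universal learning [6]. The Hellinger modulus is due to Donoho and Liu [10], and estimation by tests between net points to Le Cam and Birgé [18, 4]. Power-logarithm volume asymptotics are central to singular learning theory [24]. Ours come from Comte, Lion and Rolin [9]. The new step is to derive bounded certificates from these asymptotics, so that no structural condition on the queries has to be assumed.

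Section 2 defines the models and states the classification. Section 3 describes the search algorithm and the decomposition. Section 4 treats search without a model. Full proofs are in the Appendix.

## 2 Model

We call a set or function *tame* if it is globally subanalytic. This means that it has a first-order definition over the reals using polynomials and analytic functions restricted to compact boxes. All semialgebraic sets and functions are tame. We write $|\cdot|$ for the maximum norm.

A *tame model* consists of:

- a parameter cube $\Theta=[0,1]^n$ with $n\ge1$, a nonempty tame set of queries, and a finite set $\mathcal Y$ of answers;
- answer probabilities $p(y\mid q,\theta)$, tame in $(q,\theta)$ and continuous in $\theta$ for each fixed query $q$;
- a continuous tame target map $t:\Theta\to\mathbb R^d$.

Besides the target, $\theta$ may encode an unknown metric, generator or noise level. The algorithm knows the model but not the true parameter $\theta^*$. It chooses queries adaptively, receives a fresh random answer each time, and reports an estimate $\hat t_m$ after $m$ queries.

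A *$\tau$-perturbation* of an oracle is any oracle whose probability of each answer, conditional on the whole past, is within $\tau$ of the prescribed one.

Define

$$\rho(\theta,x)=\sup_{q,y}\Big|\sqrt{p(y\mid q,\theta)}-\sqrt{p(y\mid q,x)}\Big|,\qquad 
\omega_\theta(R)=\max\{|t(x)-t(\theta)|:\rho(\theta,x)\le R\}.$$

The model is *identifiable* if $\rho(\theta,x)=0$ implies $x=\theta$. A parameter $\theta$ is *sharp* if $\omega_\theta(R)=0$ for some $R>0$. If $\theta$ is not sharp, tameness gives $\omega_\theta(R)\sim cR^{\alpha(\theta)}$ as $R\to0$, with $c>0$ and $\alpha(\theta)$ rational.

**Theorem 1.** *Fix a tame model.*

*(a) There is an algorithm such that every sharp $\theta^*$ has constants $c,\tau>0$ with the following property. Against the oracle or any $\tau$-perturbation of it, almost surely*
$$|\hat t_m-t(\theta^*)|\le e^{-cm}\quad\text{for all large }m.$$

*(b) There is an algorithm such that, for every $\theta^*$ that is not sharp, $m^{\alpha(\theta^*)/2}\,|\hat t_m-t(\theta^*)|$ is bounded in probability.*

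*(c) Suppose that the model is identifiable. For every algorithm, the non-sharp $\theta^*$ at which the quantity in (b) tends to zero in probability form a Lebesgue null set.*

Thus finding the rate reduces to a calculation with two hypotheses. In the following examples, $\theta$ is the target and queries are pairs of distinct points of the cube.

- **γ-CKL with rational γ.** The query $(\theta,x)$ has opposite deterministic answers under $\theta$ and $x$, so every parameter is sharp. The same argument applies to any continuous tame family of metrics with unknown parameters.
- **Probit with a fixed noise level.** Here $\rho(\theta,x)\asymp|\theta-x|$, and the rate is $m^{-1/2}$.
- **A fading oracle.** Let $p^{\rm CKL}$ be the case $\gamma=2$, and answer $a$ with probability $\frac12+\frac12|a-b|^\kappa(p^{\rm CKL}-\frac12)$ for a rational $\kappa\in(0,1)$. Since $p^{\rm CKL}$ is $O(1/|a-b|)$-Lipschitz in the target, $\rho(\theta,x)\asymp|\theta-x|^\kappa$. The rate is $m^{-1/(2\kappa)}$, however small $\kappa$ is.

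## 3 An Adaptive Algorithm for Sharp Oracles

We replace nested cubes by regions that the oracle itself defines.

A *response system* on a cube $\Theta$ consists of a tame family of nonempty sets of *probes* $U^\varepsilon$, for $0<\varepsilon\le1$, and a tame function $r(u,\theta)\in[0,1]$. The sets $U^\varepsilon$ grow as $\varepsilon$ decreases. For each $\varepsilon$, the functions $r(u,\cdot)$ with $u\in U^\varepsilon$ are equicontinuous. Put

$$\rho^\varepsilon(\theta,x)=\sup_{u\in U^\varepsilon}|r(u,\theta)-r(u,x)|,\qquad B^\varepsilon(\theta,R)=\{x\in\Theta:\rho^\varepsilon(\theta,x)\le R\}.$$

Each $\rho^\varepsilon$ is a continuous pseudometric. We write $U_k,\rho_k,B_k$ when $\varepsilon=2^{-k}$.

In a tame model, a probe is a pair $u=(q,y)$, and $r(u,\theta)=\sqrt{p(y\mid q,\theta)}$. The set $U^\varepsilon$ consists of the probes with Hölder constant $O(1/\varepsilon)$; see Appendix B.

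### 3.1 Convergence Analysis

A nonempty set $E\subseteq\Theta$ is *$(\eta,N)$-navigable* if it satisfies two assumptions for all $k\ge0$ and $\theta\in E$.

**Assumption 1 (branching).** We have $E\subseteq B_0(\theta,8\eta)$. Every subset of $E\cap B_k(\theta,8\eta)$ whose points are pairwise more than $2\eta$ apart in $\rho_{k+1}$ has at most $N$ points.

**Assumption 2 (certificates).** There is a set $T_k(\theta)\subseteq U_k$ of at most $N$ probes with the following property. If $x\in E$ and $|r(u,x)-r(u,\theta)|\le4\eta$ for all $u\in T_k(\theta)$, then $x\in B_k(\theta,8\eta)$.

Both assumptions pass to nonempty subsets. They can always be met piece by piece.

**Theorem 2.** *Every response system has a countable family of sets $E_i$, each $(\eta_i,N_i)$-navigable, such that every $\theta\in\Theta$ lies in sets $E_i$ with arbitrarily small $\eta_i$.*

Fix a navigable set $E$. For each $k$ and $\theta$, fix a maximal separated subset as in Assumption 1, and call its points the *children* of $\theta$ at level $k$.

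**Algorithm 1** (input $\ell\ge1$).

1. Start a stack with an arbitrary root $\theta_0\in E$.
2. Repeat the following for $3\ell$ stages, where $\theta_0,\dots,\theta_k$ is the current stack.
   - For each child $x$ of $\theta_k$, measure the probes in $T_{k+1}(x)$. The child *passes* if every measurement is within $3\eta$ of its prediction $r(u,x)$.
   - If some child passes, push one such child. Otherwise pop $\theta_k$, unless $k=0$.
3. Among $\theta_{\ell+1},\dots,\theta_{2\ell}$, return one that is within $16\eta$ of more than half of them in $\rho_\ell$. If this is impossible, return $\theta_0$.

**Lemma 1.** *Let $\theta^*\in E$. Suppose that each measurement of a probe $u$, conditional on the past, is within $\eta$ of $r(u,\theta^*)$ with probability at least $1-1/(16N^2)$. Then the output $\hat\theta$ satisfies $\rho_\ell(\hat\theta,\theta^*)\le24\eta$ with probability at least $1-e^{-\ell/50}$.*

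*Proof sketch.* A stage with accurate measurements pushes a correct entry or pops an incorrect one. The height of the stack, minus twice the number of incorrect entries, therefore has positive drift.

### 3.2 A Decision Criterion of Bounded Size

Theorem 2 rests on two lemmas. Let $n\ge1$. For rationals $\eta\in(0,1]$ and $a$, and integers $b\ge0$ and $C\ge1$, put $v(\varepsilon)=\varepsilon^a(1+\log(1/\varepsilon))^b$. The associated *regular set* consists of all $\theta$ such that

$$v(\varepsilon)/C\le\operatorname{vol}B^\varepsilon(\theta,\eta)\le\operatorname{vol}B^\varepsilon(\theta,20\eta)\le Cv(\varepsilon)\qquad\text{for all }0<\varepsilon\le1. \tag{1}$$

**Lemma 2.** *Let $(\rho^\varepsilon)$ be any tame family of continuous pseudometrics on $\Theta$ that grows as $\varepsilon$ decreases. Every $\theta$ lies in regular sets with arbitrarily small $\eta$. Each regular set is a finite union of sets that satisfy Assumption 1 with the same $\eta$.*

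Bounded branching handles only nearby alternatives. After a mistake, the truth may be far away and still imitate the current hypothesis on the probes being used. The next lemma deals with this.

**Lemma 3.** *Let $E$ be a regular set of a response system. There is a finite union $Z\subseteq E$ of analytic manifolds of dimension less than $n$ such that $E\setminus Z$ is a countable union of navigable sets with the same $\eta$.*

*Proof sketch.* No parameter can imitate two hypotheses at distance exactly $16\eta$. So each connected component of the set it imitates lies in one ball, and tameness bounds the number of components. By Fubini's theorem, a typical hypothesis is then imitated by only boundedly many balls of parameters. One extra probe excludes each distant ball.

Induction on the dimension takes care of $Z$.

### 3.3 Combining the Pieces

The algorithm does not know which piece contains $\theta^*$. It gives the $i$-th piece a fixed share of the budget and runs Algorithm 1 there. Candidates that disagree are tested against each other, and the survivor of least index is reported. For a sharp parameter, small $\rho_\ell$-distance forces the targets to be exponentially close in $\ell$. This gives Theorem 1(a).

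For Theorem 1(b), we shrink the margin along with the resolution. The cost per level then grows geometrically, so early levels can be made reliable and backtracking is unnecessary.

## 4 Searching without a Model

Semialgebraic functions with arbitrary real coefficients fall into countably many families. We can therefore apply Theorem 2 to all of these families at once.

A *preference* on a box $S$ is a continuous semialgebraic function $P:\{(a,b)\in S^2:a\ne b\}\to[0,1]$ with $P(a,b)+P(b,a)=1$. It has *winner* $t\in S$ with *margin* $\beta>0$ if $P(t,b)\ge\frac12+\beta$ for all $b\ne t$. We require no transitivity, and items nearer to $t$ need not be preferred.

A function $f:[0,1]^d\to[0,\infty)$ is *procedural* if it is a finite composition of maps of two kinds: continuous semialgebraic maps between Euclidean spaces, and maps that are real-analytic on a neighborhood of the inputs they receive. An example is $f(z)=\|G(z)-G(t)\|_2$, where $G$ is a neural network with ReLU, tanh or softmax layers and arbitrary real weights. The generator $G$ may be singular and need not be injective.

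**Theorem 3.** *For each of the following settings there is one algorithm, depending only on $d$, with the stated guarantee.*

*(a) The oracle prefers $a$ to $b$ with probability $P(a,b)$, where $P$ is an unknown preference on $[0,1]^d$ that has a winner $t$ with positive margin. Then almost surely $|\hat t_m-t|\le e^{-cm}$ for all large $m$.*

*(b) The oracle prefers $a$ to $b$ with probability $\sigma\big(f(b)/(f(a)+f(b))\big)$, and answers arbitrarily if $f(a)=f(b)=0$. Here $f$ is an unknown procedural function that has a zero, and $\sigma:[0,1]\to[0,1]$ is unknown, continuous and strictly increasing, with $\sigma(\frac12)=\frac12$. Then almost surely $f(\hat t_m)\le e^{-cm}$ for all large $m$.*

*In both cases the guarantee also holds against $\tau$-perturbations. The constants $c,\tau>0$ depend on the oracle.*

Taking $\sigma(x)=x^\gamma/(x^\gamma+(1-x)^\gamma)$ in (b) gives exponential γ-CKL search through an unknown generator, for unknown real $\gamma>0$.

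The guarantees cannot be uniform over these classes. For $f(z)=\min(\delta,|z-t|)$ on $[0,1]$, merely finding the dip takes order $1/\delta$ queries in the worst case. Nor can smoothness replace tameness.

**Proposition 1.** *Let $d=1$ and fix $\sigma$. For every algorithm there is a $C^\infty$ function $f\ge0$ with a unique zero such that, under the answer rule of Theorem 3(b), with probability at least $\frac12$,*
$$f(\hat t_m)\ge2^{-(3+\log_2m)^3}\quad\text{for infinitely many }m.$$

## 5 Conclusion

For identifiable tame models, and up to a null set of parameters, noisy search can converge exponentially exactly when the parameter is sharp. Otherwise its optimal rate is the power of $m$ given by two-point testing. Scale-free oracles such as γ-CKL are one source of sharpness. Among the semialgebraic preferences of Section 4, it is enough that the user prefers her target to every other item by a fixed margin.

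Our algorithms enumerate sets whose existence we prove without bounding the cost of finding them. Efficient versions for specific generators, and the best constant in the exponent, are not addressed here.

## Appendix A. Facts about tame sets

*Definable* means definable in $\mathbb R_{\rm an,exp}$, the o-minimal structure generated by the tame sets and the exponential function. We use the following published results.

**F1** [11, 12]. The tame sets and the definable sets are each closed under first-order constructions, including suprema and limits. A tame family of nonempty sets has a tame choice function. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable has one-sided limits in $[-\infty,\infty]$. Definable sets have finite cylindrical decompositions into cells that are analytic manifolds, and these can be chosen so that finitely many given definable functions are analytic on each cell. A definable family of sets has finite VC dimension, and its members have boundedly many connected components.

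**F2** [23]. Near $0^+$, a tame function of $\varepsilon$ is a convergent Puiseux series. It is therefore eventually zero or asymptotic to $c\varepsilon^a$ with $c\neq0$ and $a\in\mathbb Q$. In a tame family, $a$ is a definable rational-valued function of the parameters, so by F1 it takes finitely many values. It also follows that a continuous tame function on a compact set is Hölder. If such a function is nonnegative with a single zero $t$, it is at least $c|z-t|^\lambda$ for some $c,\lambda>0$.

**F3** [9; 5, Theorem 1.3]. The volume of the members of a tame family of bounded sets is a finite sum of products of tame functions and logarithms of positive tame functions of the parameters. In particular, it is definable.

**F4** [15; 20, §10.2]. For a probability measure and a family of measurable sets of finite VC dimension, some finite set meets every member of measure at least $\delta$. Its size is bounded in terms of $\delta$ and the VC dimension alone. We use this only for tame families.

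**F5** [11, Chapter 6, §2]. Suppose that every member of a bounded semialgebraic family of functions is continuous. Then the parameter set has a finite semialgebraic partition such that the family is jointly continuous over each part.

We describe algorithms for a known budget $m$. To obtain estimates at all times, run them with budgets $2,4,8,\dots$ and report the last completed output. This changes only constants. Unspecified ties and failures are resolved arbitrarily.

## Appendix B. Full proofs for exponential convergence

**Proof of Lemma 1.** Call a stack entry $\theta_j$ *green* if $\theta^*\in B_j(\theta_j,8\eta)$, and *red* otherwise. The root is green. Call a stage *faulty* if some measurement errs by more than $\eta$. A stage makes at most $N^2$ measurements, so it is faulty with conditional probability at most $1/16$.

Consider a stage that is not faulty. The predictions of a passing child are within $4\eta$ of the truth, so the child is green by Assumption 2. If the top entry is green, then by maximality some child is within $2\eta$ of $\theta^*$ in $\rho_{k+1}$, and that child passes. Hence the stage pushes a green entry or pops a red one.

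Let $w$ be the number of red entries and put $\Psi=k-2w$. A stage that is not faulty increases $\Psi$ by one. A faulty stage decreases it by at most one. By the Azuma–Hoeffding inequality, at most $3\ell/8$ stages are faulty, except with probability $e^{-3\ell/128}\le e^{-\ell/50}$. In that case, at the end, $k\ge\Psi\ge9\ell/4$ and $w\le3\ell/8$.

So more than half of $\theta_{\ell+1},\dots,\theta_{2\ell}$ are green. These are within $8\eta$ of $\theta^*$ in $\rho_\ell$, and each of them qualifies in step 3. Any qualifying entry is within $16\eta$ of a green one, and hence within $24\eta$ of $\theta^*$. ∎

**Proof of Lemma 2.** Fix $\theta$ and put $V(R,\varepsilon)=\operatorname{vol}B^\varepsilon(\theta,R)$. This is positive for $R>0$ because $\rho^\varepsilon$ is continuous. By F2 and F3, for fixed $R$ and small $\varepsilon$ it is a polynomial in $\log(1/\varepsilon)$ whose coefficients are Puiseux series. Hence

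$$V(R,\varepsilon)\sim c(R)\,\varepsilon^{a(R)}\log^{b(R)}(1/\varepsilon),$$

with $c(R)>0$, $a(R)$ rational and $b(R)$ a nonnegative integer.

The exponents can be written as limits of definable functions, so they are definable in $R$. They take countably many values, so by F1 they are constant on some interval $(0,R_0)$. For any rational $\eta<\min(1,R_0/20)$, (1) therefore holds for small $\varepsilon$ and some $C$. By monotonicity of $V$ in $\varepsilon$, enlarging $C$ extends it to all $\varepsilon\le1$.

Now let $E$ be regular and $\theta\in E$. Let $X\subseteq E\cap B_k(\theta,8\eta)$ have points pairwise more than $2\eta$ apart in $\rho_{k+1}$. The balls $B_{k+1}(x,\eta)$ with $x\in X$ are disjoint and lie in $B_k(\theta,9\eta)$. By (1),

$$\#X\le C^2\,v(2^{-k})/v(2^{-k-1})\le2^aC^2.$$

Finally, compactness of $\Theta$ lets us split $E$ into finitely many sets of $\rho_0$-diameter at most $8\eta$. ∎

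**Proof of Lemma 3.** The set $E$ is definable by F3. By F1, choose probes $u^\varepsilon(y,z)\in U^\varepsilon$, tamely in $(\varepsilon,y,z)$, such that

$$|r(u^\varepsilon(y,z),y)-r(u^\varepsilon(y,z),z)|\ge\rho^\varepsilon(y,z)-\eta.$$

For $\theta,x\in\Theta$, let

$$D^\varepsilon(\theta,x)=\big\{(y,z)\in B^\varepsilon(\theta,20\eta)^2:\ |r(u^\varepsilon(y,z),\theta)-r(u^\varepsilon(y,z),x)|>5\eta\big\}.$$

These sets form a tame family. Say that $x$ *imitates* $\theta$ at scale $\varepsilon$ if $\operatorname{vol}D^\varepsilon(\theta,x)<v(\varepsilon)^2/(2C^2)$. This relation is definable by F3.

*Step 1: each $x$ imitates a set of small volume.* Let $I^\varepsilon(x)$ be the set of $\theta\in E$ that $x$ imitates. We claim that no two of its points are at distance exactly $16\eta$.

Suppose that $\theta,\theta'\in I^\varepsilon(x)$ and $\rho^\varepsilon(\theta,\theta')=16\eta$. Take $y\in B^\varepsilon(\theta,\eta)$ and $z\in B^\varepsilon(\theta',\eta)$, and let $u=u^\varepsilon(y,z)$. Then $\rho^\varepsilon(y,z)\ge14\eta$, so $|r(u,y)-r(u,z)|\ge13\eta$ and $|r(u,\theta)-r(u,\theta')|\ge11\eta$. Thus $r(u,x)$ differs from $r(u,\theta)$ or from $r(u,\theta')$ by more than $5\eta$. Both $y$ and $z$ are within $20\eta$ of both centers. Therefore

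$$B^\varepsilon(\theta,\eta)\times B^\varepsilon(\theta',\eta)\subseteq D^\varepsilon(\theta,x)\cup D^\varepsilon(\theta',x).$$

The left side has volume at least $v(\varepsilon)^2/C^2$, and the right side has smaller volume. This proves the claim.

By continuity of $\rho^\varepsilon$, each connected component of $I^\varepsilon(x)$ lies in the $16\eta$-ball around any of its points. By F1 there are at most $M$ components, with $M$ independent of $x$ and $\varepsilon$. So

$$\operatorname{vol}I^\varepsilon(x)\le MCv(\varepsilon). \tag{2}$$

*Step 2: boundedly many probes exclude all non-imitators.* Fix $\theta\in E$ and $\varepsilon$. If $x$ does not imitate $\theta$, then by (1) the set $D^\varepsilon(\theta,x)$ occupies at least a fraction $1/(2C^4)$ of $B^\varepsilon(\theta,20\eta)^2$. By F1 and F4, some $n_0$ pairs $(y,z)$ meet all these sets, where $n_0$ is independent of $\theta$ and $\varepsilon$. Any $x$ that agrees with $\theta$ within $5\eta$ on the corresponding probes must imitate $\theta$. Hence the definable function

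$$W(\theta,\varepsilon)=\inf_{u_1,\dots,u_{n_0}\in U^\varepsilon}\operatorname{vol}\Big\{x\in\Theta:\max_i|r(u_i,x)-r(u_i,\theta)|\le5\eta\Big\}$$

is at most $\operatorname{vol}\{x:\theta\in I^\varepsilon(x)\}$. By Fubini's theorem and (2),

$$\int_E\frac{W(\theta,\varepsilon)}{v(\varepsilon)}\,d\theta\le MC\qquad\text{for every }\varepsilon.$$

*Step 3: all scales at once.* By F1, the limit of $W(\theta,\varepsilon)/v(\varepsilon)$ as $\varepsilon\to0$ exists in $[0,\infty]$. Let $Z$ be the set of $\theta\in E$ where it is infinite. By Fatou's lemma, $Z$ is null. It is definable, so it is a finite union of analytic cells of dimension less than $n$. The set $E\setminus Z$ is the union, over positive integers $j$, of

$$E^{(j)}=\{\theta\in E:\ W(\theta,2^{-k})<j\,v(2^{-k})\text{ for all }k\ge0\}.$$

*Step 4: certificates.* Fix $\theta\in E^{(j)}$ and $k$. Choose a set $T\subseteq U_k$ of at most $n_0$ probes such that the set $A$ of parameters agreeing with $\theta$ within $5\eta$ on $T$ has volume less than $j\,v(2^{-k})$.

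Let $A'$ be the set of $x\in E$ that agree with $\theta$ within $4\eta$ on $T$. Take a maximal set $X\subseteq A'$ of points pairwise more than $2\eta$ apart in $\rho_k$. The balls $B_k(x,\eta)$ with $x\in X$ are disjoint subsets of $A$, so $\#X\le jC$.

For each $x\in X$ with $\rho_k(x,\theta)>6\eta$, add to $T$ a probe of $U_k$ on which $x$ and $\theta$ differ by more than $6\eta$. Call the result $T_k(\theta)$. It has at most $n_0+jC$ probes.

Suppose that $x'\in E$ agrees with $\theta$ within $4\eta$ on $T_k(\theta)$. Then $x'\in A'$, so $x'$ is within $2\eta$ of some $x\in X$. This $x$ agrees with $\theta$ within $6\eta$ on $T_k(\theta)$, which by construction forces $\rho_k(x,\theta)\le6\eta$. Thus $\rho_k(x',\theta)\le8\eta$.

So $E^{(j)}$ satisfies Assumption 2. By Lemma 2 it is a finite union of navigable sets. ∎

**Proof of Theorem 2.** We use induction on $n$. For $n=0$, the single point is navigable for every $\eta$.

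For $n\ge1$, apply Lemma 3 to each of the countably many regular sets and keep the resulting navigable sets. Each exceptional set $Z$ is a countable union of images $\psi([0,1]^{n'})$, where $n'<n$ and $\psi$ is analytic near the cube. The function $r(u,\psi(\cdot))$, with the same probes, is a response system on $[0,1]^{n'}$. Apply the induction hypothesis to it.

Assumptions 1 and 2 involve only the values of $r$. Hence $\psi$ maps navigable sets to navigable sets with the same constants. Add these images to the family.

Given $\theta$ and $\eta_0>0$, Lemma 2 places $\theta$ in a regular set with $\eta<\eta_0$. Either $\theta$ lies in one of its navigable pieces, or it lies in some image of a lower-dimensional cube. In the second case, induction supplies a navigable set containing $\theta$ with $\eta<\eta_0$. ∎

**The response system of a model.** For $u=(q,y)$, put $r(u,\theta)=\sqrt{p(y\mid q,\theta)}$. The moduli of continuity of the functions $r(u,\cdot)$ form a tame family. By F2, these functions are all Hölder with one rational exponent. Let $L(u)$ be the Hölder constant, fix a probe $u_0$, and set

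$$U^\varepsilon=\{u:L(u)\le(1+L(u_0))/\varepsilon\}.$$

This is a response system, and every probe belongs to some $U^\varepsilon$. Define the tame function

$$\omega_\theta(R,\varepsilon)=\max\{|t(x)-t(\theta)|:x\in B^\varepsilon(\theta,R)\}.$$

The compact balls $B^\varepsilon(\theta,R)$ decrease to the $\rho$-ball of radius $R$. Hence

$$\omega_\theta(R,\varepsilon)\downarrow\omega_\theta(R)\qquad\text{as }\varepsilon\downarrow0. \tag{3}$$

We measure a probe $(q,y)$ by repeating $q$ and taking the square root of the empirical frequency of $y$.

**Proof of Theorem 1(a).** For a positive integer $K$, let

$$S_K=\{\theta:\ \omega_\theta(1/K,\varepsilon)\le K\varepsilon^{1/K}\text{ for all }0<\varepsilon\le1\}.$$

By (3) and F2, every sharp parameter lies in some $S_K$. List all nonempty intersections of a set from Theorem 2 with an $S_K$ such that $50\eta\le1/K$. Call them $E_i$, with constants $\eta_i,N_i,K_i$. They are navigable and cover the sharp parameters.

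Against an $\eta^2/2$-perturbation, $h$ repetitions estimate a probability within $\eta^2$, except with probability $2e^{-h\eta^4/2}$, by Azuma–Hoeffding. They then estimate its square root within $\eta$. So Algorithm 1 on $E_i$ can be run, with measurements as in Lemma 1, using at most $C_i\ell$ queries.

Given the budget $m$, run it for each $i\le\log m$ with $\ell_i=\lfloor m/(2^{i+1}C_i)\rfloor$, omitting indices with $\ell_i=0$. This uses at most $m/2$ queries and yields candidates $\hat\theta_i\in E_i$.

For each pair $i,j$, put $\ell=\min(\ell_i,\ell_j)$ and $\eta=\max(\eta_i,\eta_j)$. If $\rho_\ell(\hat\theta_i,\hat\theta_j)>50\eta$, choose a probe of $U_\ell$ that witnesses this. Measure it with $\lfloor m/\log^2m\rfloor$ repetitions, and discard the candidate whose prediction is farther from the measurement. These tests use at most $m/2$ queries. After all of them, report $t(\hat\theta_j)$ for the least surviving index $j$.

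Fix $i$ with $\theta^*\in E_i$, and let $\tau=\eta_i^2/2$. Except on an event whose probability is summable in $m$, we have $\rho_{\ell_i}(\hat\theta_i,\theta^*)\le24\eta_i$ and all tests involving $i$ are accurate within $\eta_i$. In each such test the prediction of $\hat\theta_i$ is within $25\eta$ of the measurement, so $i$ survives.

The reported index thus satisfies $j\le i$. Since both survive, $\rho_\ell(\hat\theta_i,\hat\theta_j)\le50\eta$. Apply the definition of $S_K$ to whichever of the two has the larger $\eta$, and then to $\hat\theta_i$ and $\theta^*$. With $K=\max(K_1,\dots,K_i)$, we get

$$|t(\hat\theta_j)-t(\theta^*)|\le2K\,2^{-\min(\ell_1,\dots,\ell_i)/K}.$$

The minimum grows linearly in $m$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix C. Full proofs for the polynomial rates

**Proof of Theorem 1(b).** For non-sharp $\theta$ and $R>0$, (3) shows that

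$$\sup\{\varepsilon\le1:\omega_\theta(R,\varepsilon)\le2\omega_\theta(R)\}$$

is positive. It is tame in $(\theta,R)$. By F2 there is one integer $A\ge1$ such that every non-sharp $\theta$ satisfies

$$\omega_\theta(R,R^A)\le2\omega_\theta(R)\quad\text{for all small }R. \tag{4}$$

Apply Lemma 2 to the family $\rho^{\varepsilon^A}/\varepsilon$, whose level-$k$ member is $2^k\rho_{kA}$. It gives a countable cover of $\Theta$ by sets that satisfy Assumption 1 for this family, with $\eta\le1$. List them as $(E_i,\eta_i,N_i)$, repeating each infinitely often. Children now refer to this family.

With $h$ repetitions, a measurement errs by more than $\Delta$ with probability at most $2e^{-h\Delta^2}$. This follows from Chernoff's bound, since the Kullback–Leibler divergence between Bernoulli laws is at least $(\sqrt p-\sqrt{p'})^2$.

*Descent on $E_i$ to depth $\ell$.* Start at any $\theta_0\in E_i$. For $k=1,\dots,\ell$, put $\Delta=\eta_i2^{-k}$. For each pair of children of $\theta_{k-1}$ that are more than $6\Delta$ apart in $\rho_{kA}$, choose a witnessing probe in $U_{kA}$. Measure it with

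$$\big\lceil\Delta^{-2}\big(i+\ell-k+\log(2N_i^2)\big)\big\rceil$$

repetitions. Let $\theta_k$ be a child whose predictions are within $3\Delta$ of all these measurements. The total cost is at most $C_i4^\ell$ for a constant $C_i$. All measurements are accurate within their $\Delta$, except with probability $2e^{-i}$.

Suppose that they are accurate and that $\theta^*\in E_i$. Then $\rho_{kA}(\theta_k,\theta^*)\le8\eta_i2^{-k}$ for every $k$, by induction. Indeed, some child is within $2\Delta$ of $\theta^*$, and it qualifies. Every qualifying child is within $6\Delta$ of that one.

*Selection.* Fix increasing constants $H_i\ge2^i(C_i+i^2)$. For each $i$ with $H_i\le m$, descend to depth $\ell_i=\lfloor\log_4(m/H_i)\rfloor$ and call the result $\hat\theta_i$.

For $j<i$ with $\rho_{\ell_iA}(\hat\theta_i,\hat\theta_j)>20\cdot2^{-\ell_i}$, measure a witnessing probe with $i\,4^{\ell_i}$ repetitions. Discard the candidate whose prediction is farther from the measurement. Report the target of the survivor of least index. The total cost is at most $\sum_i(C_i+i^2)4^{\ell_i}\le m$.

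A test with larger index $i$ is accurate within $2^{-\ell_i}$, except with probability $2e^{-i}$. The depths are nonincreasing in the index. So in an accurate test, a candidate whose descent succeeded is within $9\cdot2^{-\ell_i}$ of the measurement, and it is not discarded.

Fix $i$ with $\theta^*\in E_i$, and let $m$ be large. Candidate $i$ succeeds and survives, except with probability

$$2e^{-i}+2(i-1)e^{-i}+\sum_{i'>i}2e^{-i'}\le2(i+1)e^{-i}.$$

The reported candidate is then within $R=28\cdot2^{-\ell_i}\le56\sqrt{H_i/m}$ of $\theta^*$ in $\rho_{\ell_iA}$. Since $2^{-\ell_iA}\le R^A$, (4) bounds the error by $2\omega_{\theta^*}(R)=O(m^{-\alpha(\theta^*)/2})$. We can take $i$ arbitrarily large, so the rescaled error is bounded in probability. ∎

**Proof of Theorem 1(c).** Choose tamely a point $\phi(\theta,R)$ that attains the maximum defining $\omega_\theta(R)$. The $\rho$-balls around $\theta$ are compact, and by identifiability they decrease to $\{\theta\}$. So $\phi(\theta,R)\to\theta$ as $R\to0$.

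We first show that almost every $\theta$ has a closed ball $\mathcal B$ around it on which $\phi(\cdot,R)$ tends to the identity in $C^1$. By F1, decompose $\Theta\times(0,1)$ so that on each open cell $\phi$ is analytic and each $\partial_R\partial_{\theta_j}\phi_i$ has constant sign. Over an open base cell, the lowest band has the form $0<R<g(\theta)$ with $g$ continuous. On this band, each $\arctan\partial_{\theta_j}\phi_i$ is monotone in $R$.

Refine the base so that each limit as $R\to0$ is continuous on each open cell, and is there either a constant $\pm\pi/2$ or never $\pm\pi/2$. On a closed ball $\mathcal B$ in such a cell, Dini's theorem makes the convergence uniform. A limit $\pm\pi/2$ would make a partial derivative diverge uniformly with constant sign, which is impossible since $\phi$ is bounded. So the derivatives converge uniformly. Together with $\phi(\theta,R)\to\theta$, this gives $C^1$ convergence to the identity.

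Now suppose that an algorithm violates (c) on a set of positive measure. Put $R_m=(m\,\#\mathcal Y)^{-1/2}$. By countable additivity and Egorov's theorem, there are a compact set $K$ of positive measure in the interior of one such ball, and constants $\alpha$ and $c>0$, such that

$$\omega_\theta(R)\ge cR^\alpha\quad(\theta\in K,\ R\le1),\qquad\sup_{\theta\in K}\mathbf P_\theta\big[|\hat t_m-t(\theta)|\ge cR_m^\alpha/2\big]\to0.$$

For large $m$, the map $\phi(\cdot,R_m)$ is injective on $\mathcal B$, and its Jacobian tends uniformly to one. So $\operatorname{vol}\phi(K,R_m)\to\operatorname{vol}K$. Both $K$ and $\phi(K,R_m)$ lie in a neighborhood of $K$ whose volume tends to $\operatorname{vol}K$. They therefore intersect for large $m$.

This gives $\theta_m,x_m\in K$ with $\rho(\theta_m,x_m)\le R_m$ and $|t(\theta_m)-t(x_m)|\ge cR_m^\alpha$. The algorithm distinguishes them with probability tending to one. So the total variation distance between the two transcript laws tends to one.

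However, for every query the two answer laws have Hellinger affinity at least $1-\#\mathcal Y\,R_m^2/2=1-1/(2m)$. Conditioning on the algorithm's randomness and successively on the past, the transcript laws have affinity at least $(1-1/(2m))^m\ge\frac12$. Their total variation distance is thus at most $\sqrt3/2$, a contradiction. ∎

## Appendix D. Full proofs for search without a model

A *rational box* is a product of closed subintervals of $[0,1]$ with rational endpoints. Some of the intervals may be single points.

**Lemma 4.** *There is a countable list of procedures, depending only on $d$, such that the $i$-th uses at most $C_i\ell$ queries on input $\ell$, returns a point of $[0,1]^d$, and the following holds.*

*Let $S$ be a rational box with more than one point. Let $P$ be a preference on $S$ with winner $t$ and rational margin $\beta$. Suppose that on $S$ the oracle prefers $a$ to $b$ with probability $\Lambda(a,b,P(a,b))$, where $\Lambda:S^2\times[0,1]\to[0,1]$ is continuous and strictly increasing in its last argument. Then there are $i$ and $\tau>0$ such that, against any $\tau$-perturbation and with probability at least $1-e^{-\ell/50}$, procedure $i$ returns $z\in S$ with*

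$$P(z,b)\ge\tfrac12+\tfrac\beta2\quad\text{for all }b\in S\text{ with }|b-z|\ge2^{-\ell}. \tag{5}$$

*In particular, $|z-t|<2^{-\ell}$.*

*Proof.* Replacing the coefficients in a semialgebraic description by variables gives countably many families, which together contain every semialgebraic function. Fix such a family, together with $S$ and $\beta$. The coefficient vectors that define a preference on $S$ having a winner with margin $\beta$ form a semialgebraic set.

By F5, this set splits into finitely many semialgebraic cells over which the preference is jointly continuous. Each cell is semialgebraically homeomorphic to an open cube or a point, so countably many closed cubes parametrize it.

Each of these cubes carries a response system with $r((a,b),\theta)=P_\theta(a,b)$ and

$$U^\varepsilon=\{(a,b)\in S^2:|a-b|\ge\varepsilon\operatorname{diam}S\}.$$

Equicontinuity follows from compactness of $U^\varepsilon$. Take the navigable sets from Theorem 2 that have $24\eta\le\beta/2$.

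For each such set, each polynomial $\Gamma$ with rational coefficients and each positive integer $h$, define a procedure. It runs Algorithm 1, measuring $(a,b)$ by $\Gamma(a,b,\hat p)$, where $\hat p$ is the frequency of the answer $a$ in $h$ repetitions. It returns the winner of $P_{\hat\theta}$. This is a countable list.

The true preference lies in one of these navigable sets. The map $(a,b,x)\mapsto(a,b,\Lambda(a,b,x))$ is a continuous injection on a compact set, so its inverse is continuous. By Stone–Weierstrass, some $\Gamma$ satisfies $|\Gamma(a,b,\Lambda(a,b,x))-x|\le\eta/2$ everywhere. This $\Gamma$ is Lipschitz on $S^2\times[0,1]$. So the measurements satisfy the hypothesis of Lemma 1 when $h$ is large and $\tau$ is small.

Lemma 1 gives $\rho_\ell(\hat\theta,\theta^*)\le\beta/2$. Since $\operatorname{diam}S\le1$, this implies (5). Finally, if $|z-t|\ge2^{-\ell}$, then (5) with $b=t$ contradicts $P(t,z)>\frac12$. ∎

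In both parts of Theorem 3, we run the procedures $i\le\log m$ with $\ell_i=\lfloor m/(2^{i+1}C_i)\rfloor$, omitting those with $\ell_i=0$, and obtain points $z_i$. A *match* between two points is decided by the majority of $\lfloor m/\log^2m\rfloor$ comparisons. For small enough $\tau$, all failure probabilities below are summable in $m$, so Borel–Cantelli applies.

**Proof of Theorem 3(a).** Hold a match between $z_i$ and $z_j$ whenever $|z_i-z_j|\ge2^{-\min(\ell_i,\ell_j)}$. Report the undefeated point of least index.

Decrease $\beta$ to a rational number. Let $i$ be the index from Lemma 4 for $S=[0,1]^d$ and $\Lambda(a,b,x)=x$, and take $\tau\le\beta/4$. By (5), $z_i$ wins all its matches, except with summable probability. The reported index $j$ then satisfies $j\le i$, and no match was held between $z_j$ and $z_i$. So $|z_j-t|\le2\cdot2^{-\min(\ell_1,\dots,\ell_i)}$. ∎

**Proof of Theorem 3(b).** Add to the list one constant procedure for each rational point of the cube. We first show that some procedure returns points with $f(z)=O(e^{-c\ell})$. This is immediate if $f$ has a rational zero, so assume that it has none.

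*Isolating a zero.* The function $f$ is continuous and tame. Consider the slices of the cube obtained by fixing some coordinates, possibly none, at rational values. Among those that contain a zero, choose one with the fewest free coordinates.

The projection of its zero set to any free coordinate contains no rational number, so it is finite by F1. Thus the slice has finitely many zeros. Pick one, $t$. Its free coordinates are irrational, so arbitrarily small rational boxes $S$ in the slice are neighborhoods of $t$ there. For small $S$, F2 gives $f(z)\ge c|z-t|^\lambda$ on $S$.

*Removing the analytic maps.* Write $f=g_L\circ\dots\circ g_1$ and $F_j=g_j\circ\dots\circ g_1$, with $F_0$ the identity. Replace each analytic $g_j$ by its Taylor polynomial of degree $D$ at $F_{j-1}(t)$. Let $\tilde F_j$ be the new partial compositions, which are continuous and semialgebraic.

All the individual maps are locally Hölder with one exponent $\kappa\in(0,1]$ that does not depend on $D$. As $z\to t$, we have $|F_j(z)-F_j(t)|=O(|z-t|^{\kappa^j})$ and

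$$|\tilde F_j(z)-F_j(z)|=O\big(|\tilde F_{j-1}(z)-F_{j-1}(z)|^\kappa+|F_{j-1}(z)-F_{j-1}(t)|^D\big).$$

By induction, $|\tilde F_j(z)-F_j(z)|=O(|z-t|^{D\kappa^j})$. Choose $D$ with $D\kappa^L>\lambda$, and put $g=|\tilde F_L|$. Then $g(z)/f(z)\to1$ as $z\to t$ in $S$. After shrinking $S$, we have $f=\xi g$ on $S$ with $\xi$ continuous and positive.

*Applying Lemma 4.* The function $P(a,b)=g(b)/(g(a)+g(b))$ is a preference on $S$ with winner $t$ and margin $\frac12$. The oracle has the required form, with

$$\Lambda(a,b,x)=\sigma\Big(\frac{\xi(b)\,x}{\xi(a)(1-x)+\xi(b)\,x}\Big).$$

So some procedure $i$ returns $z_i$ with $|z_i-t|<2^{-\ell_i}$, except with probability $e^{-\ell_i/50}$. As $f$ is Hölder, $f(z_i)$ is exponentially small in $m$.

*Selection.* Hold all matches and report a point $z$ with the most wins. We have $\sigma(\frac13)<\frac12<\sigma(\frac23)$. So, except with summable probability, $f(a)\le2f(b)$ whenever $a$ beats $b$. In a tournament, a player with the most wins beats every other player directly or through one intermediate player. Therefore $f(z)\le4f(z_i)$. ∎

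**Proof of Proposition 1.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$ and equal to one on $[\frac13,\frac23]$. Start with $I_1=[0,1]$. Split $I_j$ into $2^j$ equal closed intervals, choose one of them, $J_j$, uniformly at random, and let $I_{j+1}$ be its middle third. Let $\chi_j$ be $\chi$ rescaled to $J_j$. With $h_j=2^{-j^3}$, put

$$f=h_1-\sum_{j\ge1}(h_j-h_{j+1})\chi_j.$$

The length of $J_j$ is at least $2^{-3j^2}$. So the $k$-th derivative of the $j$-th term is $O_k(2^{-j^3+3kj^2})$, and $f$ is $C^\infty$. It is nonnegative and vanishes exactly at the single point of $\bigcap_jJ_j$.

Let $f_j$ be defined by the first $j-1$ terms of the sum. Outside the interior of $J_j$, we have $f=f_j\ge h_j$.

Fix $j\ge3$ and condition on $J_1,\dots,J_{j-1}$. Run the algorithm against $f_j$ for $m_j=2^{j-3}$ queries. Its queries and its output involve at most $2m_j+1\le2^{j-1}$ points, which are independent of the choice of $J_j$. With probability at least $\frac12$, none lies in the interior of $J_j$. On that event the run can be coupled to coincide with the run against $f$, and then $f(\hat t_{m_j})\ge h_j$.

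By the reverse Fatou lemma, this inequality holds for infinitely many $j$ with probability at least $\frac12$. Averaging over the random intervals yields a fixed $f$ with the same property. Since $j=3+\log_2m_j$, the claim follows. ∎
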